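# How many samples beyond $p$? Causal ordering of dense linear DAGs with a common non-Gaussian error law

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many observations are needed to recover a causal order in a linear non-Gaussian structural equation model (SEM) on $p$ variables, when the directed acyclic graph (DAG) need not be sparse. Suppose that the errors are rescaled copies of one sub-exponential non-Gaussian law whose density is bounded below on some interval. Suppose also that nonzero edge weights have magnitude at least a fixed $\beta\in(0,1/2]$, and that ratios of error variances are at most a fixed $\Lambda\ge 4/3$. If $k\ge3$ is the order of the first nonzero cumulant beyond the variance, we show that the minimax sample size is
$$p+\Theta\big(p^{1-1/k}(\log p)^{1/k}\big).$$
The exponent is $3/4$ for Laplace, logistic and uniform errors, and $2/3$ for skewed errors. A polynomial-time algorithm attains the bound without faithfulness or eigenvalue conditions. The lower bound holds for all estimators, even when the weights lie in $[1/2,2]$. The threshold extends to sub-exponential Gaussian scale mixtures with node-specific mixing laws, if their excess kurtoses are bounded away from zero and cancellation between paths is bounded.

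## 1 Introduction

Non-Gaussian errors make the causal DAG of a linear SEM identifiable from observational data [17]. This fact underlies methods based on independent component analysis (ICA), sequential regression [18] and likelihood scores. Among the last, Chaudhuri, Bhattacharya and Ni [5] proposed MARCEDES, which minimizes a penalized Laplace risk. For fixed $p$, they showed that this risk singles out the true model when the errors are Gaussian scale mixtures; see also [6]. They observed that standard non-Gaussian methods can fail when $p$ exceeds the sample size $n$, used sparsity penalties in that regime, and left statistical guarantees for the estimator open.

Existing high-dimensional guarantees largely rely on sparsity [21, 23]. For in-degree $d$, the optimal sample size has order $d\log(p/d)$ under the conditions of [16]. Yanashima et al. [22] handle small samples by regressing on selected predecessors, and Laplante et al. [12] prove order consistency for a Wasserstein score. For general ICA, low-degree algorithms need about $p^2$ samples [3]. To our knowledge, no earlier result gives even the leading constant of the sample size needed to order a dense non-Gaussian DAG.

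We ask how far non-Gaussianity can go without sparsity. Counting degrees of freedom suggests that a few more than $p$ observations should suffice. This is correct when the error variances are equal, but it fails when directions must be read from non-Gaussianity. A regression residual is a mixture of many errors, so it is closer to Gaussian than the errors are. We quantify this loss and show that no procedure avoids it.

**Our contributions.** Unless stated otherwise, the assumptions are those in the abstract.

- We prove that the minimax sample size for causal ordering is $p+\Theta(p^{1-1/k}(\log p)^{1/k})$. This holds separately for each error law (Theorem 1).
- Our algorithm also applies when $p\gg n$, provided $\log p$ is at most a small power of $n$. It recovers every topological layer preceded by at most $n-Cn^{1-1/k}\log^{1/k}(np)$ nodes (Theorem 2). For $p\ge n$ polynomial in $n$, this is optimal up to the constant $C$ (Theorem 3).
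- Consider one edge with partial correlation $\rho\le1/2$ given $m$ upstream variables, where $n^{2/3}\ll n-m\le n^{1-\delta}$. The edge can be oriented if $\rho^2n(1-m/n)^k\to\infty$, and no rule beats a coin toss if this quantity tends to zero (Theorem 4). Here the effective sample size is $n(1-m/n)^k$, much less than the $n-m$ residual degrees of freedom.

## 2 Problem formulation

### 2.1 Structural equation model

We observe $n$ independent copies of $X\in\mathbb R^p$, where
$$X=\mathcal BX+\epsilon,\qquad \epsilon_j=\sigma_jZ_j,\quad \sigma_j>0. \tag{1}$$
The $Z_j$ are independent with mean zero and variance one. The graph with an edge $l\to j$ whenever $\mathcal B_{jl}\ne0$ is a DAG. A *causal order* lists every parent before its children. We write $\kappa_l$ for the $l$th cumulant, $\|\cdot\|_a$ for the $L^a$ norm and $|\cdot|$ for the Euclidean norm. Bold letters such as $\mathbf X_j\in\mathbb R^n$ denote vectors of $n$ copies. We use two conditions.

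**(T)** $\|Z_j\|_a\le Ma$ for all $j$ and all $a\ge1$.

**(W)** Every nonzero weight satisfies $|\mathcal B_{jl}|\ge\beta$, where $\beta\in(0,1]$, and $\max_j\sigma_j^2\le\Lambda\min_j\sigma_j^2$.

Degrees, weights and the condition number of $\operatorname{Cov}(X)$ may be arbitrarily large.

**Topological layers.** Put $S_0=\emptyset$. The layer $\mathcal L_{t+1}$ consists of the nodes outside $S_t$ whose parents all lie in $S_t$, and $S_{t+1}=S_t\cup\mathcal L_{t+1}$. Listing the layers in turn gives a causal order. With $\mathcal A=(I-\mathcal B)^{-1}$, the population residual of a node $j\notin S_t$ and its variance are
$$\tilde X_j=\sum_{l\notin S_t}\mathcal A_{jl}\epsilon_l,\qquad v_j=\operatorname{Var}(\tilde X_j).$$
We suppress their dependence on $t$.

### 2.2 Minimax sample size

Call a law $\mu$ *admissible* if it is standardized and non-Gaussian, satisfies (T), and dominates a positive multiple of Lebesgue measure on some interval. Its *order* $k$ is the least $l\ge3$ with $\kappa_l(\mu)\neq0$. The order is finite because the Gaussian law is determined by its moments.

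Let $\mathcal M_p$ be the set of models (1) that satisfy (W) and have $Z_j\sim\mu$ for all $j$.

**Theorem 1 (sample threshold).** *Let $\mu$ be admissible of order $k$, let $0<\beta\le1/2$ and $\Lambda\ge4/3$, and put $\Delta_p=p^{1-1/k}(\log p)^{1/k}$. There are $c,C>0$, depending only on $\mu,\beta,\Lambda$, such that the following hold as $p\to\infty$.*

1. *If $n\ge p+C\Delta_p$, a polynomial-time algorithm that knows only $k,\beta,\Lambda$ returns all layers with probability tending to one, uniformly over $\mathcal M_p$.*
2. *If $n\le p+c\Delta_p$, then for every estimator, the infimum over $\mathcal M_p$ of the probability of returning a causal order tends to zero. This holds even if $\mu$ is known.*

Appendix A.7 derives this from Theorems 2 and 3 below.

## 3 Proposed method

**Residual cumulants.** Let $P$ be an orthogonal projection on $\mathbb R^n$ of rank $r$, and put
$$N(P)=\sum_{i,i'}P_{ii'}^k,\qquad \vartheta(P)=\max_iP_{ii}.$$
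Define Hermite polynomials by $e^{ux-u^2s/2}=\sum_lH_l(x;s)u^l/l!$. For $R$ in the range of $P$, set
$$\hat v(R)=\frac{|R|^2}{r},\qquad \hat\kappa(R)=\frac1{N(P)}\sum_{i=1}^nH_k\big(R_i;\,P_{ii}\hat v(R)\big).$$
The function $\hat\kappa$ is a homogeneous polynomial of degree $k$. Normalizing residual cumulants by $N(P)$ is classical [2, 15]. The next result shows that $N(P)$ also acts as a sample size.

**Proposition 1.** *Assume (T) and $\kappa_l(Z_j)=0$ for all $j$ and $3\le l<k$. Let $Y=\sum_jw_jZ_j$ with $|w|=1$, and fix $P$ with $N=N(P)>0$. For $a\ge2$, with probability at least $1-Ce^{-a}$,*
$$|\hat v(P\mathbf Y)-1|\le \frac{Ca^C}{\sqrt r},\qquad |\hat\kappa(P\mathbf Y)-\kappa_k(Y)|\le C\sqrt{\frac aN}+\frac{Ca^C\sqrt{\vartheta(P)}}N,$$
*where $C$ depends only on $k$ and $M$.*

The proof is in Appendix A.2.

We also need mixed cumulants. Given residual vectors $R_j$ and $R_l$, apply Gram–Schmidt in this order to get orthogonal $U,U'$ with $|U|^2=|U'|^2=r$. Define $\hat\tau^{(u)}_{jl}$ by
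$$\hat\kappa(sU+s'U')=\sum_{u=0}^k\binom ku\hat\tau_{jl}^{(u)}s^{k-u}(s')^u. \tag{2}$$

**Layer peeling.** We treat two settings. The first contains $\mathcal M_p$ and allows any cancellation between paths.

**(E)** For all $j$, $\kappa_l(Z_j)=0$ when $3\le l<k$, and $|\kappa_k(Z_j)|=\kappa>0$.

The second allows the scale mixtures of [5] to vary across nodes.

**(H)** Here $k=4$, and $\kappa_3(Z_j)=0$ and $\kappa_4(Z_j)\ge\kappa>0$ for all $j$. Moreover, $v_l\le\Lambda'v_j$ for every $t$ and every edge $l\to j$ with $l,j\notin S_t$.

If all weights are nonnegative, then $\mathcal A_{ji}\ge\mathcal B_{jl}\mathcal A_{li}$. Under (W), the last requirement then holds with $\Lambda'=\beta^{-2}$.

Put $\eta=\beta^2/(3\Lambda^2)$ and $\tau_0=\kappa\beta^2/(90\Lambda'\Lambda^8)$. Start with $S=\emptyset$, and repeat the following steps.

1. Let $P$ project onto the orthogonal complement of $\{\mathbf X_l:l\in S\}$. Put $R_j=P\mathbf X_j$ for $j\notin S$.
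2. Form the candidate set $\mathcal C=\{j\notin S:\hat v(R_j)\le2\Lambda\min_{l\notin S}\hat v(R_l)\}$.
3. Under (E), compute $T_j=|\hat\kappa(R_j)|/\hat v(R_j)^{k/2}$ and accept those $j\in\mathcal C$ with $T_j\ge(1-\eta/4)\max_{l\in\mathcal C}T_l$. Under (H), accept those $j\in\mathcal C$ with $\hat\tau_{jl}^{(2)}<\tau_0/2$ for all $l\notin S\cup\{j\}$.
4. Output the accepted nodes as the next layer and add them to $S$.

The algorithm stops when no node remains, no node is accepted, or a statistic is undefined. It uses polynomially many arithmetic operations.

Its ingredients have precedents: sequential regression [18], variance comparisons [7], selection of the least Gaussian variable [19, 12], and pairwise cumulants [11, 21]. What is new is the guarantee when the regressors use up almost all of the sample.

**Theorem 2 (layer recovery).** *Assume (T), (W), and either (E) or (H). There are $C_0,c_0>0$, depending only on the constants in these conditions, with the following property. With probability tending to one as $n\to\infty$, uniformly over all such models with $p\le\exp(n^{c_0})$, the algorithm outputs $\mathcal L_{t+1}$ correctly for every $t$ such that*
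$$|S_t|\le n-C_0\,n^{1-1/k}\log^{1/k}(np).$$

The proof is in Appendix A.4.

## 4 Lower bounds

### 4.1 One edge behind many covariates

Let $\Xi\in\mathbb R^{n\times m}$ hold the observations of $m$ root nodes, let $P$ project onto $\ker\Xi^T$, and put $\theta=1-m/n$. Write $\Xi^+$ for the pseudoinverse and $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm. Call $\Xi$ *regular* if it has full column rank and
$$\begin{gathered}\vartheta(P)\le2\theta,\qquad \tfrac12n\theta^k\le N(P)\le\sum_{i,i'}|P_{ii'}|^k\le2n\theta^k,\\ \|(\Xi^T\Xi)^{-1}\|_{\rm HS}\le1,\qquad \max_i|\Xi^+e_i|^2\le\theta.\end{gathered}\tag{3}$$
Lemma 3 shows that this is typical when $n^{2/3}\ll n-m\le n^{1-\delta}$.

Let $\psi(x)\propto\exp\{-1/(1-x^2)\}$ be the smooth bump density on $(-1,1)$. Draw $c,c'\in[8/5,2]^m$ with independent entries distributed as $(9+\zeta)/5$, where $\zeta\sim\psi$. Let $\mathbf Z,\mathbf Z'$ have independent entries with law $\mu$. For $\rho\in(0,1/2]$ and $\bar\rho=\sqrt{1-\rho^2}$, define two laws on $\mathbb R^{2n}$:
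$$\begin{aligned}\mathsf P_0:&\quad \mathbf X=\Xi c+\mathbf Z,&\mathbf X'&=\Xi c'+\rho\mathbf Z+\bar\rho\mathbf Z',\\ \mathsf P_1:&\quad \mathbf X=\Xi c+\bar\rho\mathbf Z+\rho\mathbf Z',&\mathbf X'&=\Xi c'+\mathbf Z'.\end{aligned}\tag{4}$$
The first is a mixture of SEMs with an edge $X\to X'$ of weight $\rho$. The root weights are $c$ and $c'-\rho c$, and their entries lie in $[3/5,2]$. The second is the corresponding mixture with $X'\to X$.

Heuristically, an observation's own error contributes a fraction $\theta$ of the variance of its residual. This shrinks the $k$th standardized cumulant by $\theta^{k/2}$ and leaves information of order $n\theta^k$. The following inequality shows that no function of the data retains more.

**Proposition 2.** *Let $\mu$ be admissible of order $k$ and let $\delta\in(0,1)$. Suppose that $\theta\le n^{-\delta}$ and that $\Xi$ is regular. Put $\Psi(x)=\{3-\log(x+1/n)\}^{1/2}$. For $n\ge n_0$ and every measurable $\varphi:\mathbb R^{2n}\to[0,1]$,*
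$$\big|\Psi(\mathsf P_0\varphi)-\Psi(\mathsf P_1\varphi)\big|\le C\rho\sqrt{n\theta^k}+Cn^{-\delta/4}.$$
*The constants $C$ and $n_0$ depend only on $\mu$ and $\delta$.*

The proof is in Appendix A.5. The inequality controls rare events as well as total variation, which gives the logarithmic factor in the next result.

### 4.2 Consequences

**Theorem 3 (impossibility).** *Let $\mu$ be admissible of order $k$. There is $c_1>0$, depending only on $\mu$, with the following property. Let*
$$m=n-\big\lceil c_1n^{1-1/k}(\log n)^{1/k}\big\rceil,\qquad p\ge m+\sqrt n.$$
*Consider the models with all $Z_j\sim\mu$, nonzero weights in $[1/2,2]$, error variances in $\{3/4,1\}$, and first layer $\{1,\dots,m\}$. For every estimator, the worst-case probability of returning a causal order tends to zero as $n\to\infty$. The same holds for returning the second layer.*

**Theorem 4 (effective sample size).** *Let $\mu$ be admissible of order $k$. Suppose that $(n-m)/n^{2/3}\to\infty$ and $n-m\le n^{1-\delta}$ for a fixed $\delta>0$. Consider the models with $p=m+2$ and all $Z_j\sim\mu$ in which the last two nodes are adjacent and have no children among the first $m$. Let their partial correlation given the first $m$ nodes have absolute value $\rho=\rho_n\in(0,1/2]$.*

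1. *If $\rho^2n(1-m/n)^k\to\infty$, a polynomial-time rule that knows only $k$ orients the edge correctly with probability tending to one, uniformly over these models.*
2. *If $\rho^2n(1-m/n)^k\to0$, the minimax probability of error tends to $1/2$.*

Both proofs are in Appendix A.6. We finish with the error class of [5]; the proof is in Appendix A.7.

**Corollary 1 (scale mixtures).** *Fix $\beta\in(0,1/2]$, $\Lambda\ge4/3$ and $\Lambda'\ge4$. Consider the models satisfying (T), (W) and (H) whose errors are Gaussian scale mixtures, with unknown node-specific mixing laws on $(0,\infty)$. If $M$ and $\kappa$ make this class nonempty, both conclusions of Theorem 1 hold for it with $\Delta_p=p^{3/4}(\log p)^{1/4}$. The constants and the algorithm now depend on the class parameters.*

## 5 Discussion

For the classes studied here, ordering a dense DAG takes one observation per variable plus a surplus determined by the first non-Gaussian cumulant. Computational efficiency affects at most the constant in that surplus. Theorem 3 applies to every score and every optimizer. In particular, any uniform guarantee for MARCEDES with $n\le p$ must restrict the models further, for example to the sparse graphs simulated in [5].

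The surplus is specific to identification through non-Gaussianity. If all error variances equal $\sigma^2$, a node outside the next layer has $v_j\ge(1+\beta^2)\sigma^2$. The first bound of Proposition 1 then shows that variance comparisons, as in [7], succeed with $p+O(\log^Cp)$ observations.

Several questions remain open. We have not matched the constants $c$ and $C$. Condition (T) excludes Student errors, whose outliers may lower the exponent. Our upper bounds do not cover unequal cumulants together with unrestricted cancellation. Finally, they concern layers and orders rather than the full edge set.

**Broader impact.** The quantity $N(P)$ can be computed from the covariates alone. A small value warns that residual cumulants carry little evidence about direction, even when many degrees of freedom remain. Our results assume linearity and no hidden confounding.

## A Theoretical results

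Constants $C$ may change from line to line. They do not depend on $n,m,p$ or $\rho$, and they depend on the moment index $a$ only when written $C_a$.

### A.1 Two lemmas on tensors

A *flattening* of a tensor is the matrix obtained by splitting its indices into two nonempty groups. Let $\|A\|_{\rm op}$ be the largest spectral norm of a flattening of $A$. For a vector, let it be the largest absolute entry. In both cases $\max_{\mathbf i}|A_{\mathbf i}|\le\|A\|_{\rm op}\le\|A\|_{\rm HS}$.

**Lemma 1.** *Fix integers $l,q\ge1$ and a constant $M'$. Let $Y_1,\dots,Y_n$ be independent, and put $h_0=1$. For $1\le u\le l$, suppose that $h_u(Y_j)$ is centered and $\|h_u(Y_j)\|_a\le M'a^q$ for all $a\ge1$. For a tensor $A$ of order $l$, define*
$$W(A)=\sum_{\mathbf i\in[n]^l}A_{\mathbf i}\prod_{j=1}^nh_{u_j(\mathbf i)}(Y_j),$$
*where $u_j(\mathbf i)$ counts the occurrences of $j$ in $\mathbf i$. Then, for $a\ge2$,*
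$$\|W(A)\|_a\le C\big(\sqrt a\,\|A\|_{\rm HS}+a^C\|A\|_{\rm op}\big),\qquad C=C(l,q,M').$$

*Proof.* We follow the reduction to Gaussian chaos in [1, 9]. Group the multi-indices by their pattern of equal entries. A pattern with $d$ classes, of sizes $u_1,\dots,u_d$, contributes
$$\sum_{j_1,\dots,j_d}A'_{j_1\dots j_d}\prod_{s=1}^dh_{u_s}(Y_{j_s}).$$
Here $A'$ is a generalized diagonal of $A$, set to zero unless the $j_s$ are distinct. Clearly $\|A'\|_{\rm HS}\le\|A\|_{\rm HS}$.

Before the zeros are inserted, every flattening of $A'$ is a submatrix of a flattening of $A$. Each constraint $j_s\ne j_{s'}$ at most doubles its norm, because $1\{j=j'\}=\mathsf E[\varepsilon_j\varepsilon_{j'}]$ for independent random signs. Hence $\|A'\|_{\rm op}\le C\|A\|_{\rm op}$.

By the decoupling inequality [8, Theorem 3.1.1], the $L^a$ norm of this sum is at most $C$ times that of the same sum with an independent copy of $(Y_j)$ in each factor. We may assume that $a$ is an even integer. Given the other factors, the sum is linear in the centered variables of any one factor. Symmetrize these variables and expand the $a$th power. Only even moments appear. A product of $2q$ independent standard Gaussians has $L^{2u}$ norm at least $u^q/C$, so we may replace each variable by such a product at the cost of a constant. Do this for each factor in turn.

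The result is a decoupled Gaussian chaos of order $2qd$. Its tensor $A''$ agrees with $A'$ when the $2q$ indices within each group coincide, and vanishes elsewhere. Thus $\|A''\|_{\rm HS}=\|A'\|_{\rm HS}$. Each flattening of $A''$ is block diagonal in the values of the groups that it splits. Each block is an entry of $A'$ or a submatrix of a flattening of $A'$. Hence $\|A''\|_{\rm op}\le\|A'\|_{\rm op}$.

Latała's theorem [13] bounds the $L^a$ norm of this chaos by $C\sum_{\mathcal J}a^{|\mathcal J|/2}\|A''\|_{\mathcal J}$. The sum runs over partitions of the index positions, and $\|A''\|_{\mathcal J}$ is the supremum of $\langle A'',\bigotimes_{I\in\mathcal J}x^I\rangle$ over tensors $x^I$ of unit Hilbert–Schmidt norm. The one-block partition gives $\|A''\|_{\rm HS}$. Every other partition gives at most $\|A''\|_{\rm op}$. ∎

In particular, let $x_1,x_2$ be independent vectors with independent standardized entries satisfying (T). For a fixed matrix $Q$ and $s,s'\in\{1,2\}$,
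$$\big\|x_s^TQx_{s'}-1\{s=s'\}\operatorname{tr}Q\big\|_a\le Ca^C\|Q\|_{\rm HS}. \tag{5}$$

**Lemma 2.** *Let the vectors $\gamma_i$ have Gram matrix $\Gamma$, with $\|\Gamma\|\le1$ and $\max_i\Gamma_{ii}\le\vartheta$. The entrywise powers of $\Gamma$ satisfy $\|\Gamma^{\circ l}\|\le\vartheta^{l-1}$. For $l\ge2$, the tensor $A=\sum_i\gamma_i^{\otimes l}$ satisfies*
$$\|A\|_{\rm HS}^2=\sum_{i,i'}\Gamma_{ii'}^l,\qquad \|A\|_{\rm op}\le\vartheta^{(l-2)/2}.$$

*Proof.* Schur's inequality $\|Q\circ\Gamma\|\le\|Q\|\max_i\Gamma_{ii}$, valid for $\Gamma\succeq0$ [10], gives the first claim. The Hilbert–Schmidt identity is immediate. A flattening with $u$ row indices is a product of two matrices whose Gram matrices are $\Gamma^{\circ u}$ and $\Gamma^{\circ(l-u)}$. This gives the last bound. ∎

It follows that $N(P)=\|P^{\otimes k}\sum_ie_i^{\otimes k}\|_{\rm HS}^2$. Therefore $N(P)$ is nonnegative, and both $N(P)$ and $\vartheta(P)$ are nondecreasing as the range of $P$ grows. Also, $N(P)\le\sum_{i,i'} P_{ii'}^2=r$.

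### A.2 Proof of Proposition 1

Symmetrization and Khintchine's inequality give $\|Y\|_a\le CMa^{3/2}$, so Lemma 1 applies to fixed polynomials of $Y$. We turn moment bounds into tail bounds using $\Pr(|W|>e\|W\|_a)\le e^{-a}$. Write $R=P\mathbf Y$, $\vartheta=\vartheta(P)$ and $d=\hat v(R)-1$. Since $rd=\mathbf Y^TP\mathbf Y-r$ and $\|P\|_{\rm HS}=\sqrt r$, we obtain $|d|\le Ca^C/\sqrt r$.

The Hermite generating function gives constants $c_s$, with $c_0=1$, such that
$$N\hat\kappa(R)=\sum_{0\le s\le k/2}c_sd^sW_s,\qquad W_s=\sum_iP_{ii}^sH_{k-2s}(R_i;P_{ii}).$$
It also gives, for any vector $\gamma$,
$$H_l(\gamma^T\mathbf Y;|\gamma|^2)=\sum_{\mathbf i}(\gamma^{\otimes l})_{\mathbf i}\prod_jH_{u_j(\mathbf i)}(\mathbf Y_j;1).$$
We use this with $\gamma=Pe_i$, for which $|\gamma|^2=P_{ii}$. The cumulant assumption implies $\mathsf EH_u(Y;1)=0$ for $1\le u<k$, and $\mathsf EH_k(Y;1)=\kappa_k(Y)$.

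*The term $s=0$.* Its tensor is $A=\sum_i(Pe_i)^{\otimes k}$, whose diagonal entries sum to $N$. Hence $W_0-N\kappa_k(Y)=W(A)$, where $h_u=H_u(\cdot\,;1)$ for $u<k$ and $h_k=H_k(\cdot\,;1)-\kappa_k(Y)$. Lemmas 1 and 2 bound this by $C(\sqrt{aN}+a^C\sqrt\vartheta)$.

*The terms with $s\ge1$ and $l=k-2s\ge1$.* The tensor $\sum_iP_{ii}^s(Pe_i)^{\otimes l}$ has squared Hilbert–Schmidt norm at most
$$\|P^{\circ l}\|\sum_iP_{ii}^{2s}\le\vartheta^{l-1}\vartheta^{2s-1}r\le\vartheta r.$$
Lemma 1 and the bound on $d$ give $|d^sW_s|\le Ca^C\sqrt\vartheta$.

*The term $s=k/2$, if $k$ is even.* Here $s\ge2$ and $0\le W_s\le\vartheta r$, so $|d^sW_s|\le Ca^C\vartheta$.

A union bound and division by $N$ finish the proof. ∎

### A.3 Regularity of the design

**Lemma 3.** *Let $\Xi\in\mathbb R^{n\times m}$ have independent standardized entries satisfying (T). Put $r=n-m$. If $r/n^{2/3}\to\infty$ and $r\le n^{1-\delta}$ for a fixed $\delta>0$, then $\Xi$ is regular with probability tending to one, uniformly over the laws of the entries.*

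*Proof.* Call an event *overwhelming* if its probability is $1-O(n^{-D})$ for every $D$. An intersection of polynomially many uniformly overwhelming events is overwhelming. In this proof $a\ge2$ is arbitrary but fixed.

*Columns.* Let $\Xi'$ be $\Xi$ with at most two specified rows deleted. The squared distance of a column $x$ from the span of the others is $x^TQx$, where $Q$ is an independent projection of rank at least $r-1$. By (5), this is positive with overwhelming probability. Hence $\Xi'$ has full column rank with overwhelming probability. Put $\Omega=(\Xi'^T\Xi')^{-1}$.

For two columns $x_1,x_2$, the corresponding $2\times2$ block of $\Omega$ is the inverse of $(x_s^TQx_{s'})_{s,s'}$. Here $Q$ projects onto the orthogonal complement of the other $m-2$ columns. When those columns are linearly independent, its rank is $r+O(1)$. By (5), the matrix being inverted is then $rI_2$ plus an error of $L^a$ norm at most $C_a\sqrt r$.

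Thus there is an overwhelming event $\mathcal E$, determined by $\Xi'$, on which all $\Omega_{ll}=(1+o(1))/r$, and for which $\|1_{\mathcal E}\Omega_{ll'}\|_a\le C_ar^{-3/2}$ when $l\ne l'$. Summing, and using Minkowski's inequality, we get
$$\operatorname{tr}\Omega=\frac{1+o(1)}\theta\ \text{ on }\mathcal E,\qquad \big\|1_{\mathcal E}\|\Omega\|_{\rm HS}\big\|_a\le C_a\,nr^{-3/2}=o(1). \tag{6}$$
With no rows deleted, this shows that $\|(\Xi^T\Xi)^{-1}\|_{\rm HS}\to0$ in probability.

*Rows.* Now let $x_i$ denote the $i$th row of $\Xi$, and delete two rows $i\ne i'$. By the Woodbury identity, the corresponding block of $P$ is
$$\big\{I_2+(x_s^T\Omega x_{s'})_{s,s'\in\{i,i'\}}\big\}^{-1}.$$
Apply (5) conditionally on $\Xi'$, and then use (6). With overwhelming probability,
$$P_{ii}=(1+o(1))\theta,\qquad |P_{ii'}|\le2\theta^2|x_i^T\Omega x_{i'}|.$$
Since $|P_{ii'}|\le1$ always, it follows that $\mathsf E|P_{ii'}|^k\le C(\theta/\sqrt r)^k$. Therefore
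$$\mathsf E\sum_{i\ne i'}|P_{ii'}|^k\le Cn\theta^k\cdot nr^{-k/2}=o(n\theta^k).$$
Markov's inequality gives the first line of (3).

Finally, delete only row $i$. The Sherman–Morrison formula gives $\Xi^+e_i=P_{ii}\Omega x_i$. By (5) and (6), every moment of $1_{\mathcal E}|\Omega x_i|$ is bounded. Hence $|\Xi^+e_i|^2\le\theta^2n^\delta\le\theta$ with overwhelming probability. ∎

### A.4 Proof of Theorem 2

The algorithm is invariant under a common rescaling, so assume $1\le\sigma_j^2\le\Lambda$. By induction, it suffices to show that each relevant step is correct when it starts from the true set $S_t$.

*Step 1: the projections.* The vectors $\{\mathbf X_l:l\in S_t\}$ and $\{\mathbf Z_l:l\in S_t\}$ have the same span. Thus $R_j=P\tilde{\mathbf X}_j$, and $P$ is independent of the vectors $\tilde{\mathbf X}_j$, $j\notin S_t$. Put
$$r_0=\lceil C_0n^{1-1/k}\log^{1/k}(np)\rceil,\qquad r_1=\lfloor n^{1-1/(2k)}\rfloor.$$
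If $c_0<1/2$, then $r_0\le r_1$ for large $n$. List the columns $\mathbf Z_l$ layer by layer, appending independent Gaussian columns if needed. Apply Lemma 3 to the first $n-r_0$ columns and to the first $n-r_1$ columns.

By monotonicity of $N$ and $\vartheta$, the following hold for all relevant $t$ at once, with probability tending to one:

- $N(P)\ge\frac12C_0^k\log(np)$;
- either $\vartheta(P)\le2n^{-1/(2k)}$ or $N(P)\ge\sqrt n/3$.

Moreover, the rank of $P$ is at least $r_0$.

*Step 2: the statistics.* For distinct $j,l\notin S_t$, let $Y=\sum_iw_iZ_i$ and $Y'=\sum_iw_i'Z_i$ be the population Gram–Schmidt orthonormalization of $\tilde X_j,\tilde X_l$. Fix $k+1$ pairwise nonparallel unit vectors $(s,s')$. Conditionally on $P$, apply Proposition 1 with $a=3\log(np)$ to each $sY+s'Y'$ and to each $\tilde X_j/\sqrt{v_j}$.

There are $O(np^2)$ applications, so all the bounds hold with probability tending to one. If $c_0$ is small, Step 1 shows that they are all at most
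$$\varepsilon=CC_0^{-k/2}+o(1).$$

A binary form of degree at most $k$ is determined by its values in our $k+1$ directions. The coefficients of $\hat v$ and $\hat\kappa$ on the span of $P\mathbf Y,P\mathbf Y'$ are therefore within $C\varepsilon$ of their population values. In particular, the map taking $(P\mathbf Y,P\mathbf Y')$ to the pair $(U,U')$ in (2) is within $C\varepsilon$ of the identity. Consequently,
$$\big|T_j-|\kappa_k(Y)|\big|\le C\varepsilon,\qquad |\hat\tau_{jl}^{(u)}-\tau_{jl}^{(u)}|\le C\varepsilon,\qquad \tau_{jl}^{(u)}:=\sum_i\kappa_k(Z_i)w_i^{k-u}(w_i')^u. \tag{7}$$
Taking $C_0$ large makes $C\varepsilon$ smaller than any prescribed constant.

*Step 3: screening.* Every $v_j$ is at least one. A node $j\in\mathcal L_{t+1}$ has $\tilde X_j=\epsilon_j$ and $v_j\le\Lambda$. If $\varepsilon\le1/10$, it follows that $\mathcal L_{t+1}\subseteq\mathcal C$ and that $v_j\le3\Lambda^2$ on $\mathcal C$.

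Take $j\in\mathcal C\setminus\mathcal L_{t+1}$. Among its parents outside $S_t$, let $l$ be the last in a fixed causal order. The edge $l\to j$ is the only directed path from $l$ to $j$, since any other path would pass through a later parent. Hence $\mathcal A_{jl}=b:=\mathcal B_{jl}$. Since also $\mathcal A_{jj}=1$,
$$w_j^2\ge\eta,\qquad w_l^2\ge\eta,\qquad \beta^2\le b^2\le3\Lambda^2.$$

*Step 4: the decision under (E).* For this node, $\max_iw_i^2\le1-\eta$. Therefore
$$|\kappa_k(Y)|\le\kappa\sum_i|w_i|^k\le\kappa\sqrt{1-\eta}\le\kappa(1-\eta/2).$$
Every node of $\mathcal L_{t+1}$ has $|\kappa_k(Y)|=\kappa$. Once $C\varepsilon\le\kappa\eta/16$, the rule accepts exactly $\mathcal L_{t+1}$.

*Step 5: the decision under (H).* If $j\in\mathcal L_{t+1}$, then $w=e_j$ and $w_j'=0$, so $\tau_{jl}^{(2)}=0$ for all $l$. Otherwise, take $l$ from Step 3 and let $\tilde X_l-\lambda\tilde X_j$ be the population residual of $\tilde X_l$ on $\tilde X_j$. Its variance is at most $v_l\le\Lambda'v_j$. Its coefficients on $\epsilon_j$ and $\epsilon_l$ are $-\lambda$ and $1-\lambda b$. Every term of $\tau_{jl}^{(2)}$ is nonnegative, so
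$$\tau_{jl}^{(2)}\ge\frac{\kappa\{\lambda^2+b^2(1-\lambda b)^2\}}{\Lambda'v_j^2}\ge\frac{\kappa}{9\Lambda'\Lambda^4}\cdot\frac{b^2}{1+b^4}\ge\tau_0.$$
The rule is correct once $C\varepsilon<\tau_0/2$. ∎

### A.5 Proof of Proposition 2

We join the two laws by a rotation and bound the derivative along this path. Extracting a smooth component of a law and integrating by parts is a device from total variation limit theory [4]. Here we use it to spread a displacement of one observation over all the errors and root coefficients, where it has length $O(\sqrt\theta)$.

*Step 1: the path.* For $0\le t\le\alpha:=\arcsin\rho$, put
$$L_t=\begin{pmatrix}1&0\\ \rho&\bar\rho\end{pmatrix}\begin{pmatrix}\cos t&\sin t\\-\sin t&\cos t\end{pmatrix},\qquad\text{so that}\quad L_\alpha=\begin{pmatrix}\bar\rho&\rho\\0&1\end{pmatrix}.$$
Both $L_t$ and $L_t^{-1}$ have norm at most $2$. Let $z=(\mathbf Z,\mathbf Z')$, and let $\zeta\in\mathbb R^{2m}$ have independent entries with density $\psi$. With $x_0=\frac95(I_2\otimes\Xi)\mathbf 1$, define
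$$g(t)=\mathsf E\,\varphi\big(x_0+\tfrac15(I_2\otimes\Xi)\zeta+(L_t\otimes I_n)z\big).$$
Then $g(0)=\mathsf P_0\varphi$ and $g(\alpha)=\mathsf P_1\varphi$. For fixed $t$, write $g(t)=\mathsf Ef(y)$, where
$$f(x)=\varphi(x_0+(L_t\otimes I_n)x),\qquad y=z+F\zeta,\qquad F=\tfrac15L_t^{-1}\otimes\Xi.$$
The projection onto $\ker F^T$ is $\Pi=I_2\otimes P$, and $F^+=5L_t\otimes\Xi^+$. All bounds below are uniform in $t$.

*Step 2: spreading a displacement.* By admissibility, there are $\pi_0,s_0>0$ such that $\mu$ dominates $\pi_0$ times a translate of the law of $s_0\zeta_1$. We can therefore write
$$z_j=s_0\chi_j\zeta_j'+\xi_j.$$
Here the pairs $(\chi_j,\xi_j)$ are independent, $\chi_j$ is Bernoulli$(\pi_0)$, and the $\zeta'_j\sim\psi$ are independent of everything else. Put $D=\operatorname{diag}(\chi)$, $\omega=(\zeta',\zeta)$ and $J=[\,s_0D,\ F\,]$. Then $y=J\omega+\xi$.

Call $\chi$ *good* if $\Pi D\Pi\succeq(\pi_0/4)\Pi$. On the range of $\Pi$, the matrix $\Pi D\Pi$ has mean $\pi_0I$ and is a sum of independent positive semidefinite matrices of norm at most $2\theta$. The matrix Chernoff inequality [20] says that its least eigenvalue there exceeds $\pi_0/2$, except with probability at most
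$$2n\exp\{-\pi_0/(16\theta)\}\le2n\exp(-\pi_0n^\delta/16). \tag{8}$$
Forcing two specified coordinates of $\chi$ to zero lowers this eigenvalue by at most $4\theta$. For large $n$, the bound (8) therefore also controls the probability that the modified $\chi$ is not good.

For good $\chi$, define $Vx=(V_1x,V_2x)$ by
$$V_1x=s_0^{-1}D(\Pi D\Pi)^+x,\qquad V_2x=F^+(x-s_0DV_1x).$$
We have $\Pi s_0DV_1x=\Pi x$, so $x-s_0DV_1x$ lies in the range of $F$. Hence $JV=I$. Moreover, $|V_1x|\le C|\Pi x|$, and $\|F^+\|\le C$ by (3). Thus
$$|Vx|^2\le C\,x^T(I_2\otimes\Gamma)x,\qquad \Gamma=P+(\Xi^+)^T\Xi^+. \tag{9}$$

The two summands of $\Gamma$ have orthogonal ranges. By (3), the second has Hilbert–Schmidt norm at most one and entries of magnitude at most $\theta$. It follows that
$$\|\Gamma\|\le1,\qquad \max_i\Gamma_{ii}\le3\theta,\qquad \sum_{i,i'}|\Gamma_{ii'}|^l\le C(n\theta^k+\theta)\quad\text{for each fixed } l\ge k. \tag{10}$$

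*Step 3: integration by parts.* Replace $\varphi$ by its convolution with $N(0,n^{-6}I)$. This amounts to adding to $y$ an independent vector $x$ with $\mathsf E|x|\le Cn^{-5/2}$. For good $\chi$, adding $x$ to $y$ is the same as adding $Vx$ to $\omega$. That shift changes the law of $\omega$ by at most $C\sum_j|(Vx)_j|\le C\sqrt n|x|$ in total variation.

Together with (8), this shows that $g$ changes by $O(n^{-2})$, so $\Psi(g)$ changes by $O(1/n)$. We may therefore assume that $f$ is smooth, with partial derivatives of order $l$ bounded by $Cn^{3l}$. By (8), values of $\chi$ that are not good then contribute $O(n^{-2})$ in total to each sum below.

The functions $h_u=\psi^{(u)}/\psi$, $u\ge1$, are centered under $\psi$ and satisfy $|h_u(x)|\le C(1-x^2)^{-2u}$. Since $(1-\zeta_1^2)^{-1}$ has exponential tails, $\|h_u(\zeta_1)\|_a\le Ca^{2u}$. Let $W$ be the form in Lemma 1 built from these functions and the coordinates of $\omega$. For a tensor $B$ of order $l$ and good $\chi$, the identity $JV=I$ and integration by parts in $\omega$ give
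$$\mathsf E\big[\langle B,\nabla^lf(y)\rangle\mid\chi,\xi\big]=(-1)^l\,\mathsf E\big[f(y)\,W(V^{\otimes l}B)\mid\chi,\xi\big]. \tag{11}$$

*Step 4: differentiating the path.* Write $\partial_i$ and $\partial_i'$ for derivatives in coordinates $i$ and $n+i$. Differentiating the rotation gives
$$g'(t)=\sum_{i=1}^n\mathsf E\big[z_{n+i}\,\partial_if(y)-z_i\,\partial_i'f(y)\big].$$
Fix $\ell=\max(k+1,\lceil6/\delta\rceil)$. The cumulant expansion [14, Proposition 3.1] states that, for $Z\sim\mu$ and smooth $h$ with bounded derivatives,
$$\mathsf E[Zh(Z)]=\sum_{l=1}^{\ell-1}\frac{\kappa_l}{(l-1)!}\mathsf Eh^{(l-1)}(Z)+O\big(\mathsf E|Z|^\ell\,\sup|h^{(\ell-1)}|\big).$$
Apply it to the two first derivatives of $f_i(x,x')=\mathsf E[f(y)\mid z_i=x,\ z_{n+i}=x']$.

To bound the remainders, note that fixing these two coordinates is the same as setting $\chi_i=\chi_{n+i}=0$ and $(\xi_i,\xi_{n+i})=(x,x')$. For good $\chi$, (9) and (10) give $|Ve_i|,|Ve_{n+i}|\le C\sqrt\theta$. By (11) and Lemma 1 with $a=2$, the contribution of good $\chi$ to any $\ell$th derivative of $f_i$ is at most $C\theta^{\ell/2}\le Cn^{-3}$, uniformly in $(x,x')$. The remainders therefore sum to $O(n^{-2})$.

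The two terms with $l=2$ cancel, and the other cumulants of order below $k$ vanish. We obtain
$$g'(t)=\sum_{l=k}^{\ell-1}\frac{\kappa_l}{(l-1)!}\,\mathsf E\langle B_l,\nabla^lf(y)\rangle+O(n^{-2}), \tag{12}$$
where
$$B_l=\sum_{i=1}^n\big(e_i\otimes e_{n+i}^{\otimes(l-1)}-e_{n+i}\otimes e_i^{\otimes(l-1)}\big).$$

*Step 5: a differential inequality.* Put $\gamma_i=\Gamma^{1/2}e_i$. By (9), there are linear maps $O,O'$ of norm at most $C$ with $Ve_i=O\gamma_i$ and $Ve_{n+i}=O'\gamma_i$ for all $i$. Each half of $V^{\otimes l}B_l$ is thus obtained from $\sum_i\gamma_i^{\otimes l}$ by applying a bounded map to each factor. Lemma 2 and (10) give
$$\|V^{\otimes l}B_l\|_{\rm HS}\le C\sqrt{n\theta^k+\theta},\qquad \|V^{\otimes l}B_l\|_{\rm op}\le C\sqrt\theta.$$
Insert (11) into (12), and apply Hölder's inequality and Lemma 1. Since $0\le f\le1$, for every $a\ge2$,
$$|g'|\le Cg^{1-1/a}\big(\sqrt{a\,n\theta^k}+a^C\sqrt\theta\big)+Cn^{-2}.$$

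Put $\bar g=g+1/n$ and choose $a=3-\log\bar g=\Psi(g)^2$. Then $2\le a\le3+\log n$ and $g^{1-1/a}\le e\bar g$. Hence
$$\Big|\frac{d}{dt}\Psi(g(t))\Big|=\frac{|g'|}{2\bar g\sqrt a}\le C\sqrt{n\theta^k}+Cn^{-\delta/4}.$$
Integrating over $[0,\alpha]$, where $\alpha\le2\rho$, proves the proposition. ∎

### A.6 Proofs of Theorems 3 and 4

*Proof of Theorem 3.* Let the first $m$ nodes be independent roots with law $\mu$, and let $\Xi$ be their data matrix. Split the other nodes into $q=\lfloor(p-m)/2\rfloor$ pairs. If one node is left over, make it a child of node 1 with unit weight and unit error variance.

Independently for each pair, draw a uniformly random orientation and coefficients as in (4), with $\rho=1/2$. Every resulting model belongs to the stated class. A causal order determines all $q$ orientations, and so does the second layer.

By Lemma 3 with $\delta=1/(2k)$, the matrix $\Xi$ is regular with probability tending to one. Fix a regular $\Xi$. Let $\varphi$ be a test for one pair, where the value one means choosing $\mathsf P_1$. If $\mathsf P_1\varphi\le1/2$, its average error is at least $1/4$.

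Otherwise $\Psi(\mathsf P_1\varphi)\le2$. Since $n\theta^k=(1+o(1))c_1^k\log n$, Proposition 2 gives
$$\Psi(\mathsf P_0\varphi)\le3+C\sqrt{c_1^k\log n}\le\sqrt{(\log n)/5}$$
for small $c_1$ and large $n$. This implies $\mathsf P_0\varphi\ge n^{-1/4}$. In both cases the average error is at least $\frac12n^{-1/4}$.

Given $\Xi$, the pairs are independent, so the posterior law of the orientations is a product. The largest possible probability of guessing all of them is the product of the optimal probabilities for the individual pairs. The average success probability of any estimator is therefore at most
$$\big(1-\tfrac12n^{-1/4}\big)^q+o(1).$$
This tends to zero because $q\ge\sqrt n/2-1$. The worst-case success probability is no larger. ∎

*Proof of Theorem 4.* For part 2, use the mixtures (4) with independent roots. The derivative of $\Psi$ is bounded away from zero on $[0,1]$, uniformly in $n$. By Proposition 2, the total variation distance between $\mathsf P_0$ and $\mathsf P_1$ tends to zero uniformly over regular $\Xi$. Lemma 3 then shows that the Bayes error tends to $1/2$. A coin toss attains this value.

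For part 1, regress the last two variables on the first $m$. Choose the direction $j\to l$ with the smaller value of $(\hat\tau_{jl}^{(1)})^2+(\hat\tau_{jl}^{(2)})^2$.

By Lemma 3, $n\theta^k/2\le N(P)\le r$ with probability tending to one. Apply Proposition 1 with $a\to\infty$ slowly enough that $a^C=o(\rho\sqrt{n\theta^k})$. The argument leading to (7) shows that all four statistics are within $o(\rho)$ of their population values, with probability tending to one.

In the true direction both population values vanish. In the reverse direction, $w=(s,\bar\rho)$ and $w'=(\bar\rho,-s)$, where $s=\pm\rho$. Substitution in (7) gives
$$(\tau^{(1)})^2+(\tau^{(2)})^2=\kappa_k(\mu)^2\rho^2\bar\rho^2\big(\rho^{2k-6}+\bar\rho^{2k-6}\big)\ge\kappa_k(\mu)^2(3/4)^{k-2}\rho^2.$$
The rule therefore selects the true direction with probability tending to one. ∎

### A.7 Proofs of Theorem 1 and Corollary 1

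Observations can always be discarded, so it suffices to treat the two boundary sample sizes.

Take $n=\lceil p+4C_0\Delta_p\rceil$. For large $p$ we have $n\le2p$, and hence $C_0n^{1-1/k}\log^{1/k}(np)\le4C_0\Delta_p\le n-p$. Theorem 2 under (E) then applies to every layer. This proves part 1 of Theorem 1.

Next take $n=\lfloor p+c_1\Delta_p/2\rfloor$, and let $m$ be as in Theorem 3. Then $n-m\ge c_1\Delta_p$, so $p-m\ge c_1\Delta_p/2\ge\sqrt n$ for large $p$. The models of Theorem 3 belong to $\mathcal M_p$. This proves part 2.

For Corollary 1, the upper bound follows in the same way from Theorem 2 under (H). For the lower bound, choose one standardized scale mixture $\mu$ allowed by the class. Its density is positive and continuous away from zero, and its fourth cumulant is positive, so it is admissible of order four. The models of Theorem 3 have nonnegative weights, and their nonzero weights are at least $1/2$. They therefore satisfy (H) with $\Lambda'=4$ and belong to the class. ∎
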